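# A SHORT PROOF OF THE CONVERGENCE IN BACKWARD ERROR OF RELAXED GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of [L. Giraud, S. Gratton, and J. Langou, *SIAM J. Sci. Comput.*, 29 (2007), pp. 710–728] states that GMRES reaches any prescribed normwise backward error if the errors in its matrix-vector products stay below a suitable cap and below a suitable multiple of the inverse of the computed residual norm. All other operations are assumed exact, and the norm of the initial guess is restricted. We give a shorter proof with the same assumptions and constants. It compares the true residuals of pairs of iterates and bounds the diameter of the set of residual gaps in terms of itself. No auxiliary perturbed matrix, pseudoinverse, or singular value estimate for the Hessenberg matrix is needed, and the happy breakdown follows from the bound on the gaps. We also show that the restriction on the initial guess can be dropped when the tolerance for the gap is at most that of the stopping test. For a zero initial guess, we give a control that uses the norm of the latest iterate instead of the norm of the solution.

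**Key words.** GMRES, inexact matrix-vector products, relaxation, backward error

**AMS subject classifications.** 65F10, 65G99

## 1. Introduction.

Let a nonsingular linear system $Ax=b$ of order $n$ be solved by GMRES [6]. When the product by $A$ is itself an approximate computation, as with a multipole expansion or an inner iterative solver, its cost depends on the accuracy requested. One then wants to request as little accuracy as possible without spoiling the final result.

Bouras and Frayssé [1] observed experimentally that the errors in the products may grow as the residual decreases. Simoncini and Szyld [7] and van den Eshof and Sleijpen [8] explained this by bounding the gap between the true and the computed residuals. Giraud, Gratton, and Langou [2] then gave explicit controls on the errors that guarantee convergence for the normwise backward errors [5]

$$
\eta_{A,b}(x)=\frac{\|b-Ax\|}{\|A\|\|x\|+\|b\|}\qquad\text{and}\qquad \eta_b(x)=\frac{\|b-Ax\|}{\|b\|}.
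$$

Their main result is the one for $\eta_{A,b}$ [2, Theorem 3]. We refer to [9] for a survey and to [4] for a recent discussion of relaxation in connection with flexible GMRES.

The proof in [2], which is the simplest we know of, goes through the perturbed least-squares problems. It bounds their smallest singular values, deduces that their solutions have decaying entries, and only then estimates the gap. In this paper we estimate the gap directly, using the unperturbed matrix $A$, the triangle inequality, and Pythagoras' theorem. If $D$ is the largest distance between two gaps, the control of [2] gives

$$
D\le(1-c)\tau+cD,
$$

where $0<c<1$ is the parameter of the control and $\tau$ is the target for the gap. Hence $D\le\tau$. This argument does not require the least-squares problems to have full rank; it proves that they do.

Section 2.1 describes the algorithm and the earlier proof. Section 2.2 contains the new proof, which relies on no result from the literature. Section 3, which is not needed for that proof, gives two variants of the control. We conclude in section 4.

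All data are real, and $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces. We write $\sigma=\sigma_{\min}(A)$, so that $\|Au\|\ge\sigma\|u\|$ for every $u$, and $\kappa(A)=\|A\|/\sigma$. The solution is $x^\star$ and the initial guess is $x_0$. We assume $x_0\ne x^\star$, as in [2], and $b\neq0$. The second assumption is needed to define $\eta_b$, and in the theorem on $\eta_{A,b}$ it follows from the other hypotheses. Apart from the products in the Arnoldi process, every operation is exact, including the computation of $r_0=b-Ax_0$.

## 2. GMRES with perturbed products.

### 2.1. Setting and earlier results.

The method starts from $v_1=r_0/\|r_0\|$. At step $k$ it computes

$$
w_k=(A+E_k)v_k,
$$

where $E_k$ models the error. It orthogonalizes $w_k$ against $v_1,\dots,v_k$ and normalizes the remainder to obtain $v_{k+1}$. The *breakdown* is the first step $m$ at which the remainder is zero. Thus $v_1,\dots,v_m$ are orthonormal, $m\le n$, and the span of these vectors contains $r_0,w_1,\dots,w_m$.

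Set $V_j=[v_1,\dots,v_j]$ and $W_j=[w_1,\dots,w_j]$. The $j$th iterate is $x_j=x_0+V_jy_j$, where $y_j$ minimizes $\|r_0-W_jy\|$. Written in the Arnoldi basis, this is the usual least-squares problem with a $(j+1)\times j$ Hessenberg matrix $\bar H_j$. For the moment $y_j$ may be any minimizer. The *true residual*, the *computed residual*, and the *gap* are

$$
r_j=b-Ax_j,\qquad \tilde r_j=r_0-W_jy_j,\qquad g_j=r_j-\tilde r_j,
$$

with $\tilde r_0=r_0$ and $g_0=0$. The breakdown is called *happy* if $\tilde r_m=0$.

We use two immediate consequences of these definitions. First, let $y_{j,k}=v_k^T(x_j-x_0)$. This is the $k$th entry of $y_j$ if $k\le j$, and it is zero if $k>j$. Since $g_j=(W_j-AV_j)y_j$,

$$
g_j=\sum_{k=1}^m y_{j,k}E_kv_k,\qquad 0\le j\le m. \tag{2.1}
$$

Second, for $i\le j$ the least-squares residual $\tilde r_j$ is orthogonal to the range of $W_j$, which contains $\tilde r_i-\tilde r_j$. Therefore $\|\tilde r_i\|^2=\|\tilde r_i-\tilde r_j\|^2+\|\tilde r_j\|^2$. In particular, the computed residual norms are nonincreasing, and

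$$
\|\tilde r_i-\tilde r_j\|\le\|\tilde r_{k-1}\|\qquad\text{whenever } i,j\ge k-1. \tag{2.2}
$$

For comparison, the proof of [2, Theorem 3] has the following parts.

1. As in [8], the first $\ell$ steps are identified with exact GMRES steps for an auxiliary matrix $\widetilde A_\ell$.
2. A formula with the pseudoinverse of $\bar H_\ell$ gives $|y_{\ell,k}|\le\|\tilde r_{k-1}\|/\sigma_{\min}(\bar H_\ell)$. This is due to [7]; see also [8] and [3, Lemma 1].
3. The variational characterization of singular values and a perturbation inequality give $\sigma_{\min}(\bar H_\ell)\ge\sigma_{\min}(\widetilde A_\ell)\ge(1-c)\sigma$, and with it the happy breakdown [2, Theorem 1].
4. Convergence is proved under a provisional control that involves the future quantities $\sigma_{\min}(\bar H_\ell)$ and $\|x_\ell\|$ [2, Lemma 1].
5. A lower bound on $\|x_\ell\|$ [2, Lemma 2] and part 3 show that the actual control implies the provisional one.

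Lemma 1 below makes parts 1–4 unnecessary. We keep from [7] the observation that $x_{k-1}-x_0$ has no component along $v_k$. We also keep the splitting $r_j=\tilde r_j+g_j$ and the lower bound of part 5, which we derive again in a shorter way.

### 2.2. Convergence proofs.

We begin with the estimate on which both convergence theorems rest.

**Lemma 1** (residual gap and happy breakdown). *Let $0\le c<1$ and $\tau\ge0$ be such that*

$$
\sum_{k=1}^m\|E_k\|\le c\,\sigma,\qquad \sum_{k=1}^m\|E_k\|\,\|\tilde r_{k-1}\|\le(1-c)\,\sigma\tau. \tag{2.3}
$$

*Then $\|g_j\|\le\tau$ for all $j\le m$. Moreover, the iterates are uniquely defined and $\tilde r_m=0$.*

*Proof.* Let $D=\max_{0\le i,j\le m}\|g_i-g_j\|$. For $i,j\ge k-1$, inequality (2.2) gives

$$
\sigma|y_{i,k}-y_{j,k}|\le\sigma\|x_i-x_j\|\le\|r_i-r_j\|\le\|\tilde r_{k-1}\|+D.
$$

Since $y_{0,k}=\dots=y_{k-1,k}=0$, an index smaller than $k-1$ can be replaced by $k-1$ without changing the leftmost term. That term is therefore at most $\|\tilde r_{k-1}\|+D$ for all $i$ and $j$. By (2.1) and (2.3),

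$$
D\le\frac1\sigma\sum_{k=1}^m\|E_k\|\bigl(\|\tilde r_{k-1}\|+D\bigr)\le(1-c)\tau+cD.
$$

Thus $D\le\tau$, and $\|g_j\|\le\tau$ because $g_0=0$.

This bound holds for every choice of the minimizers. If $W_jz=0$ with $z\ne0$, then $y_j+tz$ would be a minimizer for all real $t$, with the same computed residual and with the unbounded gap $g_j-tAV_jz$. So each $W_j$ has full column rank, and $y_j$ is unique. The $m$ independent columns of $W_m$ then span the range of $V_m$, which contains $r_0$. Hence $\tilde r_m=0$. ∎

Let $\varepsilon_c>0$ and $\varepsilon_g>0$ be tolerances for the computed residual and for the gap. The controls of [2] have the form

$$
\|E_k\|\le\frac{\sigma}{n}\min\left(c,\ (1-c)\frac{\gamma\,\varepsilon_g}{\|\tilde r_{k-1}\|}\right),\qquad 1\le k\le m, \tag{2.4}
$$

where $0<c<1$, $\gamma>0$, and a quotient by zero is read as $+\infty$. Because $m\le n$, the two entries of the minimum give the two inequalities in (2.3), with $\tau=\gamma\varepsilon_g$. The result for $\eta_b$ follows at once.

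**Theorem 1** (convergence for $\eta_b$; [2, Theorem 2]). *Assume (2.4) with $0<c<1$ and $\gamma=\|b\|$. Then the test $\|\tilde r_\ell\|\le\varepsilon_c\|b\|$ is met at some step $1\le\ell\le m$, and $\eta_b(x_\ell)\le\varepsilon_c+\varepsilon_g$ at every step where it is met.*

*Proof.* By Lemma 1 the test is met for $\ell=m$, and $\|r_\ell\|\le\|\tilde r_\ell\|+\varepsilon_g\|b\|$ for every $\ell$. ∎

We now come to the main theorem.

**Theorem 2** (convergence for $\eta_{A,b}$; [2, Theorem 3]). *Let $0<c<1$ and $2c\|x_0\|\le\|x^\star\|$. Assume (2.4) with $\gamma$ equal to*

$$
\gamma^\star=\frac{\|A\|\|x^\star\|}{4+2\varepsilon_c\kappa(A)}+\|b\|.
$$

*Then the test*

$$
\|\tilde r_\ell\|\le\varepsilon_c\|A\|\|x_\ell\| \tag{2.5}
$$

*is met at some step $1\le\ell\le m$, and $\eta_{A,b}(x_\ell)\le\varepsilon_c+\varepsilon_g$ at every step where it is met.*

*Proof.* By Lemma 1 the test is met for $\ell=m$. Let $\ell$ be any step where it is met. From (2.1) and (2.3) we have $\|g_\ell\|\le c\sigma\|x_\ell-x_0\|\le\sigma\|x_\ell\|+\frac12\sigma\|x^\star\|$. Since $r_\ell=A(x^\star-x_\ell)$,

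$$
\sigma\bigl(\|x^\star\|-\|x_\ell\|\bigr)\le\|r_\ell\|\le\varepsilon_c\|A\|\|x_\ell\|+\sigma\|x_\ell\|+\tfrac12\sigma\|x^\star\|.
$$

This says that $\|x^\star\|\le(4+2\varepsilon_c\kappa(A))\|x_\ell\|$, that is, $\gamma^\star\le\|A\|\|x_\ell\|+\|b\|$. Lemma 1 now yields

$$
\|r_\ell\|\le\varepsilon_c\|A\|\|x_\ell\|+\varepsilon_g\gamma^\star\le(\varepsilon_c+\varepsilon_g)\bigl(\|A\|\|x_\ell\|+\|b\|\bigr).\qquad ∎
$$

*Remark 1.* The first inequality in (2.3) alone guarantees unique iterates and a happy breakdown, because the second one always holds for $\tau$ large enough.

## 3. Some remarks on the control.

Theorem 2 involves a parameter $c$ that must be fixed in advance, a condition on $x_0$, and the unknown norm $\|x^\star\|$. In this section we give conditions under which they can be avoided.

### 3.1. The parameter $c$ and the initial guess.

Since Lemma 1 only involves sums, $c$ can be chosen after the run. This leads to the control

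$$
\|E_k\|\le\frac{\sigma}{n}\,\frac{\gamma\varepsilon_g}{\gamma\varepsilon_g+\|\tilde r_{k-1}\|},\qquad 1\le k\le m. \tag{3.1}
$$

Its right-hand side is at least that of (2.4) for every $c$. Indeed, if $\mu$ is the minimum in (2.4), then $\mu\gamma\varepsilon_g\le c\gamma\varepsilon_g$ and $\mu\|\tilde r_{k-1}\|\le(1-c)\gamma\varepsilon_g$, and it suffices to add these inequalities.

**Theorem 3** (a control without $c$). *Assume (3.1), with no restriction on $\|x_0\|$.*

1. *If $\gamma=\|b\|$, the conclusion of Theorem 1 holds.*
2. *If $\gamma=\gamma^\star$ and $\varepsilon_g\le\varepsilon_c$, the conclusion of Theorem 2 holds.*

*Proof.* Set $\tau=\gamma\varepsilon_g$ and $c=\sigma^{-1}\sum_k\|E_k\|$. We have $\|E_k\|\le\sigma/n$, with strict inequality for $k=1$ because $r_0\neq0$. So $c<1$. Summing the inequalities $\|E_k\|(\tau+\|\tilde r_{k-1}\|)\le\sigma\tau/n$ gives (2.3). Lemma 1 applies, and the first statement follows as before.

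For the second statement, the test (2.5) is again met at step $m$. Let it be met at step $\ell$, and write $a=\|A\|\|x_\ell\|$ and $t=\varepsilon_c\kappa(A)$. Then $\|r_\ell\|\le\varepsilon_ca+\varepsilon_g\gamma^\star\le\varepsilon_c(a+\gamma^\star)$, so that

$$
(4+2t)(\gamma^\star-\|b\|)=\|A\|\|x^\star\|\le a+\kappa(A)\|r_\ell\|\le(1+t)a+t\gamma^\star.
$$

Hence $(4+t)\gamma^\star\le(1+t)a+(4+2t)\|b\|$, which implies $\gamma^\star\le a+2\|b\|$. We conclude that

$$
\|r_\ell\|\le(\varepsilon_c+\varepsilon_g)a+2\varepsilon_g\|b\|\le(\varepsilon_c+\varepsilon_g)(a+\|b\|).\qquad ∎
$$

The condition $\varepsilon_g\le\varepsilon_c$ covers the choice $\varepsilon_g=\varepsilon_c$ made in the experiments of [2, section 2.3].

### 3.2. The norm of the solution.

The authors of [2] ask for controls in which $\sigma$ and $\|x^\star\|$ are replaced by more accessible quantities. For $x_0=0$ we can do this for $\|x^\star\|$. Let

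$$
\gamma_j=\|A\|\|x_j\|+\|b\|.
$$

Here $\|x_j\|=\|y_j\|$ is available from the small least-squares problem.

**Theorem 4** (a control based on the latest iterate). *Let $x_0=0$ and $0<c<1$. Assume that (2.4) holds at each step $k$ with $\gamma_{k-1}$ in place of $\gamma$. Then $\tilde r_m=0$ and*

$$
\left|\eta_{A,b}(x_\ell)-\frac{\|\tilde r_\ell\|}{\gamma_\ell}\right|\le\varepsilon_g,\qquad 1\le\ell\le m.
$$

*In particular, $\eta_{A,b}(x_\ell)\le\varepsilon_c+\varepsilon_g$ as soon as $\|\tilde r_\ell\|\le\varepsilon_c\gamma_\ell$.*

*Proof.* Remark 1 gives $\tilde r_m=0$. Let $1\le k\le\ell$ and $d=\|x_\ell-x_{k-1}\|$. By (2.1) we have $\|g_\ell-g_{k-1}\|\le c\sigma d$. With (2.2), this gives $\sigma d\le\|r_\ell-r_{k-1}\|\le\|\tilde r_{k-1}\|+c\sigma d$, that is,

$$
(1-c)\sigma d\le\|\tilde r_{k-1}\|. \tag{3.2}
$$

Because $x_0=0$, we have $v_k^Tx_{k-1}=0$ and $v_k^Tx_\ell=y_{\ell,k}$. It follows that

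$$
|y_{\ell,k}|\le d\qquad\text{and}\qquad|y_{\ell,k}|\,\|x_{k-1}\|\le d\,\|x_\ell\|.
$$

The second inequality is clear if one of the two iterates is zero. Otherwise, let $\lambda=\|x_{k-1}\|/\|x_\ell\|$. Expanding the square shows that $\lambda x_\ell-\lambda^{-1}x_{k-1}$ has norm $d$ (the classical identity for inversion in a sphere), and the component of this vector along $v_k$ is $\lambda y_{\ell,k}$.

Together the two inequalities give $|y_{\ell,k}|\gamma_{k-1}\le d\gamma_\ell$. By (3.2) and the control,

$$
|y_{\ell,k}|\,\|E_k\|\le\frac{\gamma_\ell}{\gamma_{k-1}}\,\frac{\|E_k\|\,\|\tilde r_{k-1}\|}{(1-c)\sigma}\le\frac{\varepsilon_g\gamma_\ell}{n}.
$$

Summing over $k$ in (2.1), we obtain $\|g_\ell\|\le\varepsilon_g\gamma_\ell$, which proves the theorem. ∎

*Remark 2.* Since $\gamma_{k-1}\ge\|b\|$, this control is at least as permissive as the one with $\gamma=\|b\|$, which is proposed in [2, Remark 2] to avoid $\|x^\star\|$. In the early steps it can be stricter than the one with $\gamma=\gamma^\star$.

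*Remark 3.* The derivation of (3.2) is valid for any $x_0$. Since $|y_{\ell,k}|\le d$, it recovers the coefficient estimate that [2] obtains by combining parts 2 and 3 of section 2.1. Inserting this estimate in (2.1) is a second short way to the bound $\|g_\ell\|\le\tau$, closer in spirit to [7].

## 4. Conclusion.

The convergence theorems of [2] for $\eta_b$ and $\eta_{A,b}$ follow, with their original assumptions and constants, from one inequality for the diameter of the set of residual gaps. The same inequality gives the happy breakdown and explains the factors $c$ and $1-c$ in the control. We have also removed the condition on the initial guess when $\varepsilon_g\le\varepsilon_c$, and the need to know $\|x^\star\|$ when $x_0=0$. All the controls considered here still depend on $\sigma_{\min}(A)$, and rounding errors outside the matrix-vector products are not taken into account.
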